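# On the Adversarial Robustness of FDR Control under Positive Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Benjamini–Hochberg (BH) procedure at level $q$ keeps the false discovery rate (FDR) below $\pi_0q$ under positive regression dependence (PRDS), where $\pi_0$ is the proportion of nulls. We study this guarantee when an adversary inspects all $N$ p-values and changes $c$ of them. We assume that $q\le1/2$ and that BH makes at least $K$ discoveries whatever the adversary does. For every $K$, we construct PRDS p-values on which lowering a single p-value by $q/N$ raises the FDR of BH to $(1-o(1))q\log(1/q)$ as $q\to0$. This is asymptotically the worst possible when $c/K=O(q)$. We then consider all procedures that keep every BH discovery. For fixed $q$, small $c/K$ and $N=8K$, we determine the minimax excess of the FDR over $\pi_0q$. It has order $1$ for deterministic step-up procedures, $(c/K)^{1/2}$ for randomized step-up procedures and for arbitrary deterministic procedures, and $(c/K)^{2/3}$ for arbitrary randomized procedures. The upper bounds hold for every $N$. The exponent $2/3$ is also optimal for the excess over $q$ itself, when $N=K^2\to\infty$ with $c/K$ small and fixed. The lower bounds for general procedures use discrete, super-uniform null p-values.

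## 1 Introduction

Multiple testing is now part of systems for fraud and outlier detection, whose inputs an opponent may be able to alter. Chen, Szechtman and Seri [4] initiated the study of BH against an adversary who changes $c$ p-values after seeing all of them. For independent p-values, their attack INCREASE-$c$ adds to the FDR about $c$ divided by the number of rejections. They infer that a few perturbations matter little when discoveries are plentiful. They also run the attack on PRDS p-values, and they suggest that other step-up procedures may be vulnerable too.

We ask how far such attacks can be improved under PRDS, and how well any procedure can resist them. Plentiful discoveries turn out to protect neither BH nor any deterministic step-up procedure that keeps its discoveries. Protection can be restored by randomizing or by leaving the step-up family, and doing both is strictly better than doing either.

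### 1.1 Literature Review

BH [2] controls the FDR under PRDS [3], a condition that covers conformal p-values [1]. Two papers following [4] treat compromised network nodes [11] and conformal novelty detection [12]. Their oracle bounds concern a set of corrupted nulls that is fixed in advance, and the excess is again the size of that set times the expected reciprocal of the rejection count. Our adversary chooses what to corrupt after seeing the data, which changes the order of the excess.

The closest result to our attack is due to Su [10], building on Dwork, Su and Zhang [7]. Su shows that the FDR of BH is at most $q+q\log(1/q)$ when the nulls are positively dependent and *all* non-null p-values are adversarial, and that this is asymptotically sharp. The upper bound in our Theorem 3.1 is his argument. The new point is that one tiny perturbation of a valid PRDS input attains the same leading term, with arbitrarily many discoveries.

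Our defenses rely on the dependency-control lemma of Blanchard and Roquain [5]. Randomizing a decision to make it robust is the idea of randomized smoothing [6], and Ramdas [8] averages BH over a band of levels to make it stable. We know of no earlier minimax rates for FDR control under this adversary and PRDS.

### 1.2 Preliminaries

There are $N$ p-values $p=(p_i)$. The nulls form a set $\mathcal H_0$ of size $\pi_0N$. Fix $q\in(0,1/2]$ and write $t(s)=qs/N$. Null p-values are super-uniform: $\mathbb P(p_i\le u)\le u$. We use PRDS in its usual weak form [5, 10]: for each $i\in\mathcal H_0$ and each increasing set $\Gamma$, the map $u\mapsto\mathbb P(p\in\Gamma\mid p_i\le u)$ is nondecreasing.

A procedure $\mathcal A$ returns a rejection set $S(p)$, possibly using a random seed independent of $p$. Its false discovery proportion is $FDP=|S\cap\mathcal H_0|/(|S|\vee1)$.

A *step-up* procedure has critical values $\alpha_1\le\dots\le\alpha_N$, which may depend on the seed. It rejects all $p_i\le\alpha_R$, where $R=\max\{k:p_{(k)}\le\alpha_k\}$, and rejects nothing if there is no such $k$. The choice $\alpha_k=t(k)$ gives $BH_q$. We call $\mathcal A$ *BH-preserving* if $S(p)$ always contains the rejection set of $BH_q$.

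### 1.3 The Adversary and the Discovery Floor

A *perturbation* of $p$ is a vector $p'$ with $\|p-p'\|_0\le c$, where $c\ge1$. An attack chooses $p'$ as a measurable function of $p$ and the seed, knowing $\mathcal H_0$. Set
$$FDR_c(\mathcal A;\mathbb P)=\sup_{\text{attacks}}\mathbb E\,FDP[\mathcal A;p'].$$
None of the attacks in our lower bounds reads the seed.

Let $\Omega$ be the set of $p$ such that $BH_q$ makes at least $K$ rejections on every perturbation of $p$. For example, $p\in\Omega$ if $K+c$ entries are at most $t(K)$. Let $\mathcal P$ be the class of laws with super-uniform nulls, PRDS, and $\mathbb P(\Omega)=1$. Write $\delta=c/K$.

### 1.4 Main Results

Section 3 gives the one-perturbation attack on BH. Sections 4 and 5 determine the order of
$$\inf_{\mathcal A}\ \sup_{\mathbb P\in\mathcal P}\big[FDR_c(\mathcal A;\mathbb P)-\pi_0q\big]$$
over four classes of BH-preserving procedures, which may depend on $c$ and $K$. For fixed $q$, small $\delta$ and $N=8K$, the orders are as follows.

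| | deterministic | randomized |
|---|---|---|
| **step-up** | $1$ | $\delta^{1/2}$ |
| **arbitrary** | $\delta^{1/2}$ | $\delta^{2/3}$ |

The upper bounds hold for every $N$. The lower bounds hold for every $N\ge8K$, with $c/N$ in place of $\delta$. Theorem 5.2 gives asymptotic lower bounds on the excess over the nominal level $q$. Proofs are in the Appendix.

## 2 BH through Bin Loads

Adapting the bins of [4], for real $s>0$ let
$$B(s)=\#\{i:p_i\le t(s)\},\qquad B^0(s)=\#\{i\in\mathcal H_0:p_i\le t(s)\}.$$
$BH_q$ rejects $R=\max\{k:B(k)\ge k\}$ hypotheses, and $B(R)=R$. A perturbation changes each load by at most $c$. Vectors are ordered coordinatewise.

**Lemma 2.1** ([5, Lemma 3.2]; see also [3]). *Assume super-uniform nulls and PRDS. If $T(p)>0$ is nonincreasing in $p$ and takes finitely many values, then $\mathbb E[B^0(T)/T]\le\pi_0q$.*

We also use the following observation. If $\hat p\le p$, then overwriting the same coordinates of both vectors with the same values preserves the order. So if a function is nonincreasing in $p$, its maximum and its minimum over perturbations are nonincreasing as well. In particular, $p\in\Omega$ implies $\hat p\in\Omega$.

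**Remark 2.2.** For independent uniform nulls, $B^0(k)/k$ is a reverse martingale. Doob's inequality gives $FDR_c(BH_q)\le\pi_0q+\delta+2\sqrt{q/K}$. So under independence, plentiful discoveries do protect BH from a fixed number of perturbations.

## 3 Adversarial Algorithm: NUDGE-1

Suppose the load stays exactly one short of the BH line over a long range of $k$. Then one perturbation lets the adversary choose the rejection count anywhere in that range. Under PRDS the ratio $B^0(k)/k$ need not concentrate, so this choice is valuable.

Fix integers $n,L\ge2$ and $M>K+c$, and let $N=(n+L-1)M$. The nulls form $n$ blocks of size $M$. Each block shares one uniform p-value, and the blocks are independent. The $(L-1)M$ non-null p-values are constants: the $r$-th is $0$ for $r\le K+c$, and $t(M+r+1)$ otherwise. This law lies in $\mathcal P$.

For $M+K+c<j\le LM$, let $E_j$ be the following event. One block lies in $(t(j-1),t(j)]$, and for each $r=1,\dots,n-1$, fewer than $r$ of the other blocks are at most $t((L+r)M)$. NUDGE-1 runs as follows:

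1. IF some $E_j$ occurs, lower the non-null p-value $t(j+1)$ to $t(j)$.
2. ELSE change nothing.

**Theorem 3.1.** *Every $\mathbb P\in\mathcal P$ satisfies $FDR_c(BH_q;\mathbb P)\le q+q\log(1/q)+\delta$. For any fixed $K$, $c$ and $L$, the FDR of $BH_q$ under NUDGE-1 on the law above tends to*
$$q+q(1-q)e^{-qL}\log L$$
*as $n,M\to\infty$.*

At $q=0.1$, the choice $L=6$ gives an FDR above $0.188$, however large $K$ is. As $q\to0$, the choice $L=\lceil1/(q\log(1/q))\rceil$ gives $(1-o(1))q\log(1/q)$. In contrast, the term $\Delta_c$ of [4] is at most $c/K$ on $\Omega$.

## 4 Defensive Algorithms: JITTER and CREDIT

### 4.1 Randomizing the Level

JITTER draws $\lambda$ uniformly from $[1,1+8\sqrt\delta]$ and runs BH at level $\lambda q$.

**Theorem 4.1.** *If $\delta\le1/64$, then JITTER is a BH-preserving randomized step-up procedure, and $FDR_c\le\pi_0q(1+8\sqrt\delta)+\delta$ on $\mathcal P$.*

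### 4.2 Leaving the Step-Up Family

A step-up procedure decides on a large threshold without regard to how the p-values below it are arranged. CREDIT instead makes a threshold easier to pass whenever the load at a smaller threshold is close to the BH line. A near-tie between two thresholds then rarely survives a large change in the null count at the smaller one.

CREDIT has three parameters:

- a number $\eta\in(0,1/16]$;
- a concave nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)\le1/2$;
- offsets $\zeta_j\in[0,\eta]$, which may depend on the seed.

Put $m=1+\omega$. We require
$$16\delta H\le\eta,\qquad\text{where } H=\sum_{d\ge1}\frac{(1+\eta)^{1-d}}{m(d)}.\tag{1}$$
Let $k_j=K(1+\eta)^j$ for $0\le j\le J$, where $J$ is the first index with $k_J\ge N$. Let $Y_j=B(k_j)/k_j$ and $\rho(z)=\min\{1,\max\{0,1-z\}\}$. The score of index $b$ is
$$s_b=Y_b+\frac{16c}{k_b}\sum_{g=0}^{b-1}\frac1{m(b-g)}\,\rho\!\left(\frac{1-Y_g}{16\eta\,m(b-g)}\right).$$
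Index $b$ *passes* if $s_b+\zeta_b\ge1-\eta$. Let $\tau$ be the largest passing index, or $0$ if there is none. CREDIT runs as follows:

1. IF $BH_q$ makes at least $K$ rejections, reject all $p_i\le t(k_\tau)$.
2. ELSE return the rejections of $BH_q$.

The *deterministic version* takes $\eta=5\sqrt\delta$, $\omega=0$ and $\zeta=0$.

The *randomized version* takes $\eta=(96\delta)^{2/3}$ and $\omega(d)=\eta^{1/4}\min\{d,1/\eta\}^{3/4}$. Its offsets contain noise at every dyadic scale:
$$\zeta_j=\sum_{\ell\ge0:\ L_\ell\le1}\eta_\ell\,\xi_{\ell,\lfloor j/2^\ell\rfloor},\qquad L_\ell=\eta2^\ell,\qquad\eta_\ell=\frac{\eta L_\ell^{1/8}}{13}.$$
The $\xi_{\ell,\nu}$ are independent, with $\mathbb P(\xi\ge z)=(1-z)^2$ for $z\in[0,1]$.

**Theorem 4.2.** *Let $\delta\le1/6400$. Both versions of CREDIT are BH-preserving. On $\mathcal P$, the deterministic version has $FDR_c\le\pi_0q+115\sqrt\delta$. The randomized version has $FDR_c\le\pi_0q+C\delta^{2/3}$, for an absolute constant $C$.*

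The constants in Theorem 4.2 are large. CREDIT serves to establish the rates, and JITTER is the practical choice.

## 5 Theoretical Analysis: Limits on Every Defense

The lower bounds rest on a conflict. A procedure must reject a group of tied p-values when the load reaches the BH line, and it must stop doing so when the load falls well short. Somewhere in between, its decision is sensitive to $c$ changes. We build a chain of inputs along which this sensitivity can be turned into false discoveries.

**Theorem 5.1.** *Let $N\ge8K$, $c\le K$ and $c/N\le10^{-6}$. Every BH-preserving procedure satisfies*
$$\sup_{\mathbb P\in\mathcal P}\big[FDR_c-\pi_0q\big]\ge\frac q{4000}\left(\frac cN\right)^\theta$$
*with $\theta=2/3$. One may take $\theta=1/2$ if the procedure is deterministic or step-up, and $\theta=0$ if it is both.*

This theorem needs no symmetry or monotonicity of the procedure. Some of its hard laws have small $\pi_0$, so it does not show that the FDR exceeds $q$. The next theorem does, using laws with $\pi_0\to1$.

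**Theorem 5.2.** *Fix $q$, and fix $\delta>0$ sufficiently small in terms of $q$. Let $K\to\infty$, with $c=\lfloor\delta K\rfloor$ and $N=K^2$. Every BH-preserving procedure satisfies*
$$\sup_{\mathbb P\in\mathcal P}FDR_c\ge q+\frac{(q\delta)^{\theta}}{1600}-o(1)$$
*with $\theta=2/3$. One may take $\theta=1/2$ if the procedure is deterministic and permutation-equivariant.*

By Theorem 4.2, neither exponent of $\delta$ can be improved.

## 6 Conclusions

Under PRDS, one perturbation can multiply the FDR of BH by about $\log(1/q)$, regardless of the number of discoveries. Every deterministic BH-preserving step-up procedure suffers a constant excess over $\pi_0q$, which confirms the concern raised in [4] for this class. The excess can be made to vanish with $c/K$, but no BH-preserving procedure achieves the linear rate that INCREASE-$c$ suggests.

These are worst-case statements over PRDS laws, and our hard laws are not conformal p-values. Three questions remain open: the sharp dependence of the rates on $q$, the rates for exactly uniform nulls, and the excess over $q$ when $c$ is bounded.

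## Appendix

### A.1 Adversarial Algorithm: NUDGE-1

**Proof of Theorem 3.1.** *Upper bound.* Let $Z=\max_{1\le k\le N}B^0(k)/k$. After any perturbation of $p\in\Omega$, we have $FDP\le\min\{1,Z\}+\delta$. For $z>0$, apply Lemma 2.1 to the largest $k\le N$ with $B^0(k)\ge zk$, taken to be $1$ if there is none. This gives $\mathbb P(Z\ge z)\le q/z$. Integrating over $z\in(0,1)$ proves the bound.

*The clean FDR.* Let $U$ be the value of one block, and let $R^*$ be the BH count when that block is set to zero. The block is rejected exactly when $U\le t(R^*)$, and in that case $R=R^*$. Since $R^*$ is independent of $U$, the block contributes $Mq/N$ to the FDR. The clean FDR is therefore $\pi_0q$.

*The gain.* On $E_j$ we have $B(k)=k-1$ for $j\le k\le LM$. For $(L+r-1)M<k\le(L+r)M$ with $r\ge1$, we have $B(k)\le(L+r-1)M<k$. So BH makes fewer than $j$ rejections, and none of them is null. The attack makes $B(j)=j$ and changes no later load. The FDP thus rises from $0$ to $M/j$.

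*The probability of $E_j$.* Write $s=t(M)=q/(n+L-1)$. The other $n-1$ blocks all exceed $Ls$ with probability $(1-Ls)^{n-1}$. Given this, they are independent and uniform on $(Ls,1]$.

Simes's identity [9] says that $n'$ independent uniforms satisfy $U_{(r)}>r\alpha/n'$ for all $r$ with probability $1-\alpha$. We apply it with $n'=n-1$ and $\alpha=(n-1)s/(1-Ls)$, for which $1-\alpha=(1-q)/(1-Ls)$. Hence
$$\mathbb P(E_j)=\frac{nq}N(1-q)(1-Ls)^{n-2}.$$
The events $E_j$ are disjoint, so the FDR under attack is exactly
$$\pi_0q\Big[1+(1-q)(1-Ls)^{n-2}\sum_{j=M+K+c+1}^{LM}\frac1j\Big].$$
Letting $n,M\to\infty$ finishes the proof. ∎

### A.2 Defensive Algorithms

**Proof of Theorem 4.1.** Let $\eta=8\sqrt\delta\le1$ and fix $p\in\Omega$. Let $R^-_\lambda$ and $R^+_\lambda$ be the smallest and largest rejection counts at level $\lambda q$ over perturbations of $p$. Put $T^\pm_\lambda=\lambda R^\pm_\lambda\ge K$.

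Suppose an attack produces $T'/\lambda$ rejections. Then $FDP\le\delta+\lambda B^0(T')/T'$, and
$$\frac{B^0(T')}{T'}\le\frac{B^0(T^+_\lambda)}{T^+_\lambda}+\int_{T^-_\lambda}^{T^+_\lambda}\frac{B^0(s)}{s^2}\,ds.\tag{2}$$
For each $\lambda$, Lemma 2.1 bounds the mean of the first term by $\pi_0q$.

Now suppose $T^-_\lambda<s\le T^+_\lambda$, and put $l=R^+_\lambda\ge\max\{K,s/2\}$. Every perturbation has at least $l-2c$ entries at most $t(\lambda l)$. So $\lambda'\ge\lambda l/(l-2c)$ implies $T^-_{\lambda'}\ge\lambda'(l-2c)\ge s$. The set of $\lambda$ with $T^-_\lambda<s\le T^+_\lambda$ therefore has diameter at most $4c/(l-2c)\le16c/s$. It is empty for $s\le K$.

Since $\mathbb EB^0(s)\le\pi_0qs$, the integral in (2) has mean at most
$$\int_K^\infty\frac{\pi_0q}s\cdot\frac{16c}{\eta s}\,ds=\frac{16\pi_0q\delta}\eta.$$
Using $\mathbb E\lambda=1+\eta/2$ and $\lambda\le2$, we get $FDR_c\le\delta+\pi_0q(1+\eta/2+32\delta/\eta)$. This is the stated bound. ∎

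We now analyze CREDIT for any parameters satisfying (1), with the seed fixed. Write $X_j=B^0(k_j)/k_j$. Let $F(p)$ be the set of values of $\tau$ over perturbations of $p$, and let $\tau^-$ and $\tau^+$ be its minimum and maximum. Each $s_b$ is nonincreasing in $p$, and hence so are $\tau$ and $\tau^\pm$. Since $H\ge2/3$, condition (1) gives $\delta\le\eta$.

**Lemma A.1.**

1. *$Y_b\le s_b\le Y_b+\eta$, and a perturbation changes $s_b$ by at most $2c/k_b$.*
2. *If $BH_q$ makes at least $K$ rejections, then $\tau$ passes and CREDIT keeps those rejections. Moreover, $Y_\tau\ge1-3\eta$, and $Y_g\le1$ for all $g\ge\tau$.*
3. *If $p\in\Omega$ and $a\in F(p)$, then $Y_a(p)\ge1-4\eta$, and $Y_g(p)\le1+\eta$ for all $g\ge a$.*

*Proof.* For part 1, the second term of $s_b$ is at most $16\delta(1+\eta)^{-b}\sum_{d\le b}1/m(d)\le16\delta H\le\eta$. A perturbation changes $Y_g$ by at most $\delta(1+\eta)^{-g}$. It therefore changes the sum in $s_b$ by at most
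$$\frac\delta{16\eta}\sum_{g<b}\frac{(1+\eta)^{-g}}{m(b-g)}\le\frac{\delta H}{16\eta}\le\frac1{256},$$
where the first step is the rearrangement inequality. It changes $Y_b$ by at most $c/k_b$, and part 1 follows.

For part 2, suppose BH rejects $R\ge K$ hypotheses. The first $j$ with $k_j\ge R$ has $Y_j\ge1/(1+\eta)\ge1-\eta$, so it passes. A passing index has $Y\ge1-3\eta$, and a failing index has $Y<1-\eta$. Finally, $Y_\tau\le(1+\eta)Y_{\tau+1}<1$ if $\tau<J$, and $Y_J\le1$ always.

Part 3 follows from part 2 and $\delta\le\eta$. ∎

The next lemma is the purpose of the second term in the score.

**Lemma A.2.** *Let $\hat p\le p$ with $p\in\Omega$. Let $a\in F(\hat p)$, and suppose $d=\tau^+(p)-a\ge0$. Then some index $g\in[a,a+d/2]$ satisfies*
$$X_g(p)\ge X_a(\hat p)-19\eta\,m(d).$$

*Proof.* Put $b=\tau^+(p)$. Consider the window of integers $g\in[a,a+\omega(d)]$, and note that $\omega(d)\le d/2$. We claim that some $g$ in the window has
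$$Y_g(p)\ge1-16\eta\,m(d).\tag{3}$$
For $d=0$ this follows from Lemma A.1(3), applied to $b\in F(p)$.

Let $d\ge1$, and suppose (3) fails throughout the window. The window has at least $m(d)/2$ elements, all smaller than $b$. On it, $m(d)/2\le m(b-g)\le m(d)$ by concavity. So every window term of $s_b(p)$ vanishes.

At $\hat p$, on the other hand,
$$Y_g(\hat p)\ge(1-4\eta)(1+\eta)^{-(g-a)}\ge1-4\eta\,m(d)\ge1-8\eta\,m(b-g).$$
So every window term of $s_b(\hat p)$ has $\rho\ge1/2$. All other terms are at least as large at $\hat p$ as at $p$. Therefore
$$s_b(\hat p)-s_b(p)\ge\frac{16c}{k_b}\cdot\frac{m(d)}2\cdot\frac1{2m(d)}=\frac{4c}{k_b}.$$
Index $b$ passes for some perturbation of $p$. By Lemma A.1(1), it then passes for every perturbation of $\hat p$. This contradicts $a\in F(\hat p)$ and $a<b$, and proves the claim.

Take $g$ satisfying (3). The non-null load is at least as large at $\hat p$ as at $p$, so
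$$X_g(\hat p)-X_g(p)\le Y_g(\hat p)-Y_g(p)\le17\eta\,m(d).$$
Also, since $X_a(\hat p)\le2$,
$$X_g(\hat p)\ge(1+\eta)^{-(g-a)}X_a(\hat p)\ge X_a(\hat p)-2\eta\,\omega(d).$$
Combining the two displays proves the lemma. ∎

The adversary's best index need not be monotone in $p$. We now find a monotone index that does almost as well.

**Lemma A.3.** *Let $W=\tau^+-\tau^-$. On $\mathcal P$, CREDIT satisfies $FDR_c\le\pi_0q+23\eta+38\eta\,\mathbb E\,\omega(W)$.*

*Proof.* Every quantity below depends on $p$ only through finitely many comparisons with fixed thresholds. All choices can therefore be made measurably.

For $p\in\Omega$, define
$$\Phi(p)=\max\{X_a(\hat p):\ \hat p\le p,\ a\in F(\hat p),\ a\le\tau^+(p)\}.$$
Choose a maximizing pair $(\hat p,a(p))$, and let $r(p)$ be the index that Lemma A.2 gives for it. Then
$$\tau^-(p)\le\tau^-(\hat p)\le a(p)\le r(p)\le\tau^+(p).$$
Set $\sigma(p)=\max\{r(\tilde p):\tilde p\in\Omega,\ \tilde p\ge p\}$ on $\Omega$, and $\sigma=0$ elsewhere. The function $\sigma$ is nonincreasing, so Lemma 2.1 gives $\mathbb EX_\sigma\le\pi_0q$.

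Fix $p\in\Omega$, and let $\tilde p$ attain $\sigma(p)$. We have $a(p)\le r(p)\le r(\tilde p)\le\tau^+(\tilde p)$. So the maximizing pair for $p$ is admissible for $\tilde p$, and $\Phi(\tilde p)\ge\Phi(p)$. Moreover,
$$\tau^+(\tilde p)-a(\tilde p)\le2\big(\tau^+(\tilde p)-r(\tilde p)\big)\le2\big(\tau^+(p)-\tau^-(p)\big)=2W(p).$$
Consequently,
$$X_{\sigma(p)}(p)\ge X_{r(\tilde p)}(\tilde p)\ge\Phi(p)-19\eta\,m(2W).$$

Now let $p'$ be a perturbation of $p$, with loads $B'$ and $B'^0$, and let $a=\tau(p')$. By Lemma A.1(2), $(1-3\eta)k_a\le B'(k_a)\le k_a$. Hence
$$FDP=\frac{B'^0(k_a)}{B'(k_a)}\le\frac{B'^0(k_a)+k_a-B'(k_a)}{k_a}\le X_a(p)+\delta+3\eta\le\Phi(p)+4\eta.$$
Use $m(2W)\le1+2\omega(W)$, and average over $p$ and the seed. ∎

**Proof of Theorem 4.2.** Both versions have $\eta\le1/16$. Once (1) is checked, Lemma A.1(2) shows that they are BH-preserving.

*Deterministic version.* Here $16\delta H=16\delta(1+\eta)/\eta\le17\delta/\eta\le\eta$, so (1) holds. Lemma A.3 gives an excess of at most $23\eta=115\sqrt\delta$.

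*Randomized version.* We have $\omega(1)=\eta^{1/4}\le1/2$. Since $\sum_\ell L_\ell^{1/8}\le(1-2^{-1/8})^{-1}<13$, the offsets lie in $[0,\eta]$. Further,
$$H\le\eta^{-1/4}\sum_{d\le1/\eta}d^{-3/4}+\eta^{1/2}\cdot\frac2\eta\le6\eta^{-1/2},$$
so (1) holds. It remains to bound $\mathbb E\,\omega(W)$ by a constant.

Fix $p\in\Omega$. Call $j$ *weak* if $s_j+\zeta_j+2c/k_j\ge1-\eta$, and *strong* if $s_j+\zeta_j-2c/k_j\ge1-\eta$. By Lemma A.1, $\tau^+$ is weak, and every strong index is at most $\tau^-$.

Fix a level $\ell$, and group the indices into blocks according to $\nu=\lfloor j/2^\ell\rfloor$. If $W\ge2^\ell$, then the last block containing a weak index contains no strong index.

Condition on the noise at all other levels. Block $\nu$ contains a weak index exactly when $\xi_{\ell,\nu}\ge z_\nu$, for some constant $z_\nu$. It contains a strong index when $\xi_{\ell,\nu}\ge z_\nu+\gamma_\nu$, where
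$$\gamma_\nu=\frac{4\delta}{\eta_\ell}(1+L_\ell)^{-\nu}\ge\frac{4c}{\eta_\ell\,k_{\nu2^\ell}}.$$
Put $u_\nu=\mathbb P(\xi\ge z_\nu)$. The square root of the tail function of $\xi$ is 1-Lipschitz, so $\mathbb P(z_\nu\le\xi<z_\nu+\gamma_\nu)\le2\gamma_\nu\sqrt{u_\nu}$.

The blocks are conditionally independent, and $\sum_\nu u_\nu\prod_{\nu'>\nu}(1-u_{\nu'})\le1$. By Cauchy–Schwarz,
$$\mathbb P(W\ge2^\ell)\le\sum_\nu2\gamma_\nu\sqrt{u_\nu}\prod_{\nu'>\nu}(1-u_{\nu'})\le2\Big(\sum_\nu\gamma_\nu^2\Big)^{1/2}\le\frac{8\delta}{\eta_\ell}\sqrt{\frac2{L_\ell}}\le\frac{148\,\delta}{\eta}L_\ell^{-5/8}.$$
If $W\ge1$ and $\ell$ is the largest level with $2^\ell\le W$, then $\omega(W)\le2\eta^{-1/2}L_\ell^{3/4}$. Therefore
$$\mathbb E\,\omega(W)\le296\,\delta\eta^{-3/2}\sum_\ell L_\ell^{1/8}\le\frac{296\cdot13}{96}<41.$$
Lemma A.3 now gives an excess of at most $1581\,(96\delta)^{2/3}$. ∎

### A.3 Theoretical Analysis: Excess over $\pi_0q$

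Fix a BH-preserving procedure, and let $\varepsilon$ be the supremum in Theorem 5.1. A law with no nulls shows that $\varepsilon\ge0$. The *weight* of index $i$ at input $y$ is
$$w_i(y)=\mathbb E\big[\mathbf 1\{i\in S(y)\}/|S(y)|\big],$$
where the expectation is over the seed. The weights sum to one, and the expected FDP at $y$ is the total weight of the nulls.

An *$(a,x)$-staircase* is a vector $y$ whose indices split into three sets:

- a set $A$ of size $a\in[N/4,N/2]$, on which $y\le t(a)$ and which contains at least $K+c$ zeros;
- a set $O$ of size $x\le N/8$, on which $y=1$;
- the remaining set $Q$, on which $y=q$.

BH rejects all of $A$, and it rejects everything if $x=0$. For $I\subseteq Q$, let $f_I(y)$ be $N$ times the average weight on $I$, and put $f=f_Q$.

In every law in this subsection, the nulls share one super-uniform value and the non-nulls are constant. All these laws lie in $\mathcal P$.

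**Lemma A.4.** *If an $(a,x)$-staircase with $x\ge1$ has $f(y)\ge3/4$, then $\varepsilon\ge qx/(28N)$.*

*Proof.* Obtain $z$ from $y$ by lowering the entries in $Q$ to $t(N-x)$. BH rejects $A\cup Q$ at $z$. Let $e=\mathbb E|S(z)\cap O|$. The law with $p=z$ and $\mathcal H_0=O$ shows that $e\le qx+\varepsilon N$.

Next let $\mathcal H_0=Q$. Give the nulls the common value $t(N-x)$, $q$ or $1$, with probabilities $t(N-x)$, $qx/N$ and $1-q$. Keep the other entries of $y$. With no attack, Jensen's inequality gives
$$FDR\ge\frac{t(N-x)\,|Q|}{N-x+e}+\frac{qx}N\cdot\frac{|Q|f(y)}N\ge\frac{q|Q|}N\Big(1-\frac e{N-x}+\frac{xf(y)}N\Big).$$
Here $\pi_0=|Q|/N\ge1/4$, $N-x\ge7N/8$ and $q\le1/2$. Hence
$$\frac{xf(y)}N\le\frac{4\varepsilon}q+\frac87\Big(\frac{qx}N+\varepsilon\Big)\le\frac{4x}{7N}+\frac{5\varepsilon}q.$$
Substituting $f(y)\ge3/4$ proves the lemma. ∎

**Lemma A.5.** *Let $y$ be an $(a,x)$-staircase, and let $I\subseteq Q$ have size $D$. Put $a'=a+D$ and $x'=x+c$, and assume $a'\le N/2$ and $x'\le N/8$. Form an $(a',x')$-staircase $y'$ by lowering $I$ to $t(a')$ and raising $c$ other entries of $Q$ to $1$. Then*
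$$f(y')\ge f_I(y)-\frac{2\varepsilon N}{qD}-\frac{8x'}N.$$

*Proof.* Let $\mathcal H_0=I$. Give the nulls the common value $t(a')$, $q$ or $1$, with probabilities $t(a')$, $q-t(a')$ and $1-q$. Keep the other entries of $y$. In the first case the adversary raises $c$ entries to produce $y'$. Otherwise it does nothing.

At $y'$, all indices in $A\cup I$ are rejected, so they have a common weight $w$. Thus
$$FDR\ge\frac{qD}N\Big[a'w+\Big(1-\frac{a'}N\Big)f_I(y)\Big].$$
The weights at $y'$ sum to one, and each is at most $1/a'$. So $a'w\ge1-(1-a'/N)f(y')-x'/a'$. Since $\pi_0=D/N$, we obtain
$$\Big(1-\frac{a'}N\Big)\big(f_I(y)-f(y')\big)\le\frac{\varepsilon N}{qD}+\frac{x'}{a'}.$$
Now use $N/4\le a'\le N/2$. ∎

**Proof of Theorem 5.1.** Let $y_0$ have $\lceil N/4\rceil$ zeros and all other entries equal to $q$, so that $f(y_0)=1$. Given $n$, put $D=\lfloor N/(5n)\rfloor\ge N/(10n)$. Apply Lemma A.5 $n$ times, each time choosing for $I$ the $D$ heaviest indices of $Q$. This produces staircases $y_j$ with $x=jc$ and
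$$f(y_{j+1})\ge f_I(y_j)-\frac{20n\varepsilon}q-\frac{8nc}N,\qquad f_I(y_j)\ge f(y_j).\tag{4}$$
For every choice of $n$ below, $nc\le N/64$.

*Arbitrary procedures.* Take $n=\lfloor(N/c)^{1/3}\rfloor$, so that $8n^2c/N\le1/8$. Either $\varepsilon\ge q/(160n^2)$, or summing (4) gives $f(y_n)\ge3/4$. In the second case Lemma A.4 gives $\varepsilon\ge qnc/(28N)$. In both cases $\varepsilon\ge q(c/N)^{2/3}/160$.

*Deterministic procedures.* Take $n=\lfloor(N/c)^{1/2}\rfloor$. Either $\varepsilon\ge q/(160n)$, or the loss in each step of (4) is at most $1/4$. Consider the second case. If $f(y_j)\ge3/4$, then
$$|S(y_j)\cap Q|=f(y_j)\,|Q|\,|S(y_j)|/N\ge3N/64\ge D.$$
So $I\subseteq S(y_j)$, and $f_I(y_j)=N/|S(y_j)|\ge1$. The losses therefore do not accumulate, and induction gives $f(y_n)\ge3/4$. With Lemma A.4, both cases give $\varepsilon\ge q(c/N)^{1/2}/160$.

*Step-up procedures.* On a staircase, a step-up procedure rejects everything if $\alpha_N\ge1$. Otherwise it rejects exactly $A\cup Q$ if $\alpha_{N-x}\ge q$, and no member of $Q$ if $\alpha_{N-x}<q$. Hence $f_I(y)=\varphi(x)$ depends only on $x$, and $\varphi(0)=1$.

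We may therefore restart every step from $a=\lceil N/4\rceil$, with $D=\lfloor N/5\rfloor$. Lemma A.5 gives
$$\varphi(x+c)\ge\varphi(x)-\frac{20\varepsilon}q-\frac{8(x+c)}N.$$
Take $n=\lfloor(N/c)^{1/2}/8\rfloor$ steps. Either $\varepsilon\ge q/(160n)$, or $\varphi(nc)\ge3/4$. With Lemma A.4, both cases give $\varepsilon\ge q(c/N)^{1/2}/448$.

*Deterministic step-up procedures.* Now $\varphi(x)$ is either $0$ or at least $1$. Take $n=\lfloor N/(64c)\rfloor$. Either $\varepsilon\ge q/160$, or each step loses at most $1/4$, which forces $\varphi(nc)\ge1$. With Lemma A.4, both cases give $\varepsilon\ge q/3584$. ∎

### A.4 Theoretical Analysis: Excess over $q$

**Proof of Theorem 5.2.** We use only attacks that ignore the seed. Against these, applying a uniformly random relabeling before the procedure cannot increase the worst-case FDR. So we may assume that the weights are permutation-equivariant. In particular, equal p-values have equal weights.

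Put $n=\lceil(q\delta)^{-\theta'}\rceil$, with $\theta'=1/3$ in the general case and $\theta'=1/2$ in the deterministic case. For small $\delta$ we have $n>1/(8q)$ and $n\delta\le1$. Set
$$h=\lfloor K/(2n)\rfloor,\qquad b=16K,\qquad k_l=4K+4hl,\qquad x_j=j\lfloor c/2\rfloor.$$

*Step 1: profiles.* For $0\le j\le n$, the profile $y_j$ consists of:

- $2K$ zeros;
- group $0$, with $2K+2hj$ entries equal to $t(k_0)$;
- groups $l=1,\dots,n$, each with $2h$ entries equal to $t(k_l)$;
- a top group, with $\Lambda_j=b-x_j-4K-2h(j+n)\ge9K$ entries equal to $t(b)$;
- ones in all remaining positions.

Since $B(k_j)=k_j$, BH rejects the zeros and groups $0,\dots,j$. These entries share the maximal weight $w_j\le1/(4K)$. Let $v_j$ be the weight of a top entry, and let $u_j$ be the total weight of the ones. For $j=0$ we have $B(b)=b$, so $v_0=w_0$.

*Step 2: realizing a profile.* Assign to each group $G$ a target null count $\nu_G\in[0,|G|]$. Require that the targets of the groups at or below $t(k)$ sum to at most $qk$, for every $k$.

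Take $2K$ non-null zeros, and $\lfloor|G|-\nu_G\rfloor$ constant non-nulls at the value of each group $G$. All other hypotheses are independent nulls. Each null takes the value of group $G$ with probability $\nu_G/N$, and equals $1$ otherwise. This law lies in $\mathcal P$.

Because $N=K^2$, the null count in each group is $\nu_G+O_{\mathbb P}(\sqrt K)$. With probability $1-o(1)$, the adversary can restore the exact profile using at most $K^{2/3}\le c/2$ changes. All but a vanishing fraction of the ones are then null. The resulting FDR is at least
$$\sum_G\nu_G\cdot(\text{weight of an entry of }G)+u_j-o(1).\tag{5}$$
Let $\varepsilon\ge0$ be the positive part of $\sup_{\mathcal P}FDR_c-q$, enlarged by $o(1)$ to absorb the errors of this kind.

*Step 3: the cost of rejecting the top group.* We use two sets of targets for $y_j$.

- The *standard* targets are $qk_0$ on group $0$, $4qh$ on each of groups $1,\dots,n$, and $q(b-k_n)$ on the top group.
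- The *shifted* targets agree with these on groups $0,\dots,j$. They are zero on groups $j+1,\dots,n$, and $q(b-k_j)$ on the top group.

Both are admissible because $q\le1/2$. Let $e_j$ and $e_j'$ be the corresponding main terms of (5), minus $q$. Both are at most $\varepsilon$.

The two sets of targets add up to $2qk_j$ on the $k_j$ entries of weight $w_j$. They add up to $2q\cdot2h$ on each later group $l$, and to $2q(\Lambda_j+x_j)$ on the top group. Since the weights sum to one,
$$e_j+e_j'=2qx_jv_j+2(1-q)u_j.$$
It follows that
$$qx_jv_j\le\varepsilon,\qquad u_j\le2\varepsilon,\qquad e_j\ge-\varepsilon.\tag{6}$$

*Step 4: the cost of changing the decision.* Fix $j<n$ and toss a fair coin. On tails, use the standard targets with $h$ moved from group $0$ to the top group. On heads, move $h$ in the opposite direction. These targets are positive because $h<4qK$. Given the coin, draw the nulls independently as in Step 2.

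Fix the non-nulls so that tails corresponds to the profile $y_j$. On heads, group $0$ has $2h$ more entries and the top group has $2h$ fewer. The adversary then also raises $\lfloor c/2\rfloor$ top non-nulls to $1$, which produces $y_{j+1}$.

Each null has the standard marginal law, so it is super-uniform. To check PRDS, let $G_+$ and $G_-$ be the null distribution functions given heads and tails. We have $G_+\ge G_-$. The ratio $G_+/G_-$ equals $(qk_l+h)/(qk_l-h)$ at $t(k_l)$ and equals $1$ from $t(b)$ on, so it is nonincreasing.

For a decreasing set $\Gamma$ and a null $i$, let $\psi_\pm(s)$ be the probability of $\Gamma$ given the coin and $p_i=s$. Both functions are nonincreasing, and $\psi_+\ge\psi_-$. On the finite support, the pair $(\psi_+,\psi_-)$ is thus a mixture of pairs $(\mathbf 1\{s\le r_+\},\mathbf 1\{s\le r_-\})$ with $r_+\ge r_-$. So $\mathbb P(\Gamma\mid p_i\le u)$ is a mixture of the functions
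$$\frac{G_+(u\wedge r_+)+G_-(u\wedge r_-)}{G_+(u)+G_-(u)}.$$
Each of these is nonincreasing in $u$, as one checks separately on $u\le r_-$, on $r_-\le u\le r_+$ and on $u\ge r_+$. The law therefore lies in $\mathcal P$.

Put $g_j=w_j-v_j$. Applying (5) to each outcome of the coin gives
$$\tfrac12(e_j-hg_j)+\tfrac12(e_{j+1}+hg_{j+1})\le\varepsilon.$$
For large $K$ we have $b/h\le48n$. Together with (6), this yields
$$b\,(g_{j+1}-g_j)\le192\,n\varepsilon.\tag{7}$$

*Step 5: conclusion.* At most $b$ entries are below one, so $bw_j\ge1-u_j\ge1-2\varepsilon$. Recall that $g_0=0$.

In the general case, suppose $\varepsilon\le1/(400n^2)$. Summing (7) gives $bv_n\ge1-200n^2\varepsilon\ge1/2$.

In the deterministic equivariant case, the top group is rejected entirely or not at all, so $g_j\in\{0,w_j\}$. Suppose $\varepsilon\le1/(400n)$. Then $192n\varepsilon<1/2\le bw_j$, and (7) forces $g_j=0$ for all $j$. Again $bv_n\ge1/2$.

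Whenever $bv_n\ge1/2$, (6) gives $\varepsilon\ge qx_n/(2b)\ge qn\delta/65$ for large $K$. We conclude that
$$\varepsilon\ge\min\Big\{\frac1{400n^2},\frac{qn\delta}{65}\Big\}\quad\text{and}\quad\varepsilon\ge\min\Big\{\frac1{400n},\frac{qn\delta}{65}\Big\}$$
in the general and deterministic cases respectively. Substituting the chosen values of $n$ proves the theorem. ∎
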